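# No Local Collapsing and Surgery for Perturbed Ricci Flows: The Ricci–Bourguignon Flow in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Perelman's singularity theory in dimension three survives small scale-invariant changes of the Ricci flow equation. First, we bound the Ricci tensor by the gradient of Perelman's entropy on every closed manifold, with a constant depending only on the dimension (Theorem 2). Second, we prove that on a three-manifold this gradient cannot be small when the entropy is very negative (Theorem 3). Together these give no local collapsing for every flow with $|\partial_tg+2\mathrm{Ric}|\le\eta_0|\mathrm{Ric}|+K$, where $\eta_0$ is universal. Third, for the Ricci–Bourguignon flow with small parameter, we prove the canonical neighborhood theorem and construct a flow with surgery for all time (Theorem 1). The admissible parameters do not depend on the initial metric.

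## I. Research Background

Lei and Baehr [1] model learning by a metric coupled to a loss function $\mathcal L$:
$$\partial_tg=-2\mathrm{Ric}+\beta\,d\mathcal L\otimes d\mathcal L+2\rho\,(R-\beta|\nabla\mathcal L|^2)\,g,\tag{1}$$
with $\rho=1/(2n)$. They want an entropy that controls the flow, a surgery that resolves its singularities, and a resulting simplification of topology. For these they appeal to Perelman [4], [5]. However, even for $\beta=0$, equation (1) is not the Ricci flow. It is the Ricci–Bourguignon flow [2]
$$\partial_tg=-2\mathrm{Ric}+2\rho Rg.\tag{2}$$
This paper asks whether Perelman's theory extends to such equations. No statement of [1] is used in the proofs.

### A. Technical Challenges

1. **Entropy.** The term $2\rho Rg$ scales like $\mathrm{Ric}$ and does not disappear under blow-up. However small $\rho$ is, errors may accumulate over infinitely many scales.
2. **Pinching.** The evolution of the curvature tensor contains $\rho\nabla^2R$, so it is not a diagonal reaction–diffusion system.
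3. **Surgery.** The compactness arguments need $\rho$ to be small in terms of the noncollapsing constant. That constant must therefore be independent of the initial metric.

We replace monotonicity by a restoring mechanism: below a fixed level, the entropy must increase at a definite rate.

## II. Literature Review

### A. Modified Ricci Flows

Catino, Cremaschi, Djadli, Mantegazza and Mazzieri [3] proved short-time existence for (2) when $\rho<1/(2(n-1))$, and continuation while curvature stays bounded. They also state a Hamilton–Ivey estimate. Because of the second challenge above, we prove the pinching we need directly.

Eigenvalue monotonicity along (2) is known under curvature hypotheses [8]. Entropy formulas are known for List's flow [9] and for flows satisfying a differential sign condition [10]. To our knowledge, noncollapsing for general initial data, canonical neighborhoods and surgery were not known for (2) in dimension three for any $\rho\ne0$.

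### B. Entropy and Solitons

Theorem 2 is a global counterpart of Haslhofer's transversality estimate near Ricci-flat metrics [11, Theorem C]. Bamler proved related integral bounds along exact Ricci flows [12].

The proof of Theorem 3 uses smoothing under integral curvature bounds in the manner of Yang [15], limits of local covers as in Lott [17], and the classification argument for shrinkers of [13], [14]. Conformal changes by the soliton potential, with the opposite sign, appear in [18].

### C. Surgery

Our blow-up argument follows Perelman, as presented in [6], [7]. We cut before the singular time, as in [19]. The idea of carrying entropy across surgeries is due to Zhang [20].

### D. Comparative Analysis

| Equation in dimension three | Noncollapsing | Surgery |
|---|---|---|
| Ricci flow | [4] | [5] |
| Flow (2), small $\rho$ | Theorem 1 | Theorem 1 |
| Flow (1), diffusing loss, small $\rho\ge0$ | Corollary 5 | not treated |
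| Flow (1), diffusing loss, $\rho=1/6$ | with polynomial loss, Proposition 6 | not treated |

## III. Research Motivation and Problem Formulation

Unless stated otherwise, $M$ is a closed oriented three-manifold. Let $k(M)\ge1$ be the largest order of a finite fundamental group among its prime summands, with $k(M)=1$ if there is none.

### A. Stability of Noncollapsing

A metric is *$\kappa$-noncollapsed below $r_0$* if $\operatorname{vol}B(x,r)\ge\kappa r^3$ whenever $r\le r_0$ and $R\le r^{-2}$ on $B(x,r)$. An *$(\eta,K)$-Ricci flow* is any smooth family of metrics with
$$\partial_tg=-2\mathrm{Ric}+E,\qquad |E|\le\eta|\mathrm{Ric}|+K.$$
Nothing is assumed about derivatives of $E$. A solution of (2) is a $(6|\rho|,0)$-Ricci flow.

**Problem 1.** Can such a flow, with $\eta$ small, collapse in finite time?

### B. Singularity Resolution

A *model* is a time slice of an oriented $\kappa$-solution of the Ricci flow, for any $\kappa>0$, or of Perelman's standard solution [5]. A point $x$ is *$\varepsilon$-canonical* if the pointed manifold, rescaled by $R(x)>0$, is $\varepsilon$-close in $C^{[1/\varepsilon]}$ to the $1/\varepsilon$-ball about a point of a model with $R=1$.

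**Problem 2.** Are the high-curvature points of (2) canonical, and can the flow be continued by surgery?

### C. Unified Statement

**Theorem 1.**

1. *There are universal $\eta_0,\kappa_0>0$ with the following property. For every $(\eta_0,K)$-Ricci flow on $M\times[0,T)$, $T<\infty$, there is $r_0>0$ such that every $g(t)$ is $\kappa_0/k(M)$-noncollapsed below $r_0$.*
2. *For every $\varepsilon>0$ there is $\rho_0=\rho_0(\varepsilon,k(M))>0$ with the following property. Let $|\rho|\le\rho_0$, let $g_0$ be any metric on $M$, and let $T<\infty$. For every large $Q$, and then every small $h$, there is a solution of (2) on $[0,T]$ starting at $g_0$, with finitely many surgeries, all at scale $h$. Every point with $R\ge Q$ is $\varepsilon$-canonical, and all sectional curvatures are at least $-\varepsilon(R+Q)$. Only points with $R\ge cQ$ are removed, where $c>0$ is universal.*
3. *For these $\rho$, the same canonical neighborhood and pinching statements hold for every smooth solution up to a finite singular time. A flow with surgery exists on $[0,\infty)$, possibly becoming empty. The manifold before each surgery is a connected sum of the new components, spherical space forms and copies of $S^2\times S^1$. In particular, the Betti numbers $b_1=b_2$ never increase.*

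Part 1 is proved in Section V, and parts 2 and 3 in Section VI. The constants $\eta_0$ and $\rho_0$ come from compactness arguments. We do not claim that they reach the value $\rho=1/6$ of [1].

## IV. Innovations and Contributions

### A. Curvature Is Controlled by Entropy Production

On a closed $n$-manifold, put
$$\mathcal W_\sigma(\phi)=\int\Big[\sigma(4|\nabla\phi|^2+R\phi^2)-\phi^2\log\phi^2-\big(n+\tfrac n2\log4\pi\sigma\big)\phi^2\Big]dV,$$
$$\mu(g,\sigma)=\inf_{\int\phi^2=1}\mathcal W_\sigma(\phi),\qquad \nu(g,\tau)=\inf_{0<\sigma\le\tau}\mu(g,\sigma).$$
We use the following standard facts [4], [6].

- The value $\mu$ is the minimum of the values on the components. On a component it has a smooth positive minimizer.
- We have $\mu\to0$ as $\sigma\to0$. The function $\nu\le0$ is continuous in $(g,\tau)$, and its infimum is attained when it is negative.
- In dimension three, $\nu(g,r_0^2)\ge-A$ implies that $g$ is $ce^{-A}$-noncollapsed below $r_0$.

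For a minimizer $\phi^2=(4\pi\sigma)^{-n/2}e^{-f}$, set
$$dm=\phi^2dV,\qquad F=f-\mu,\qquad S=\mathrm{Ric}+\nabla^2F-\frac g{2\sigma}.$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(m)$, and $\Delta_F=\Delta-\nabla F\cdot\nabla$. Diffeomorphism invariance gives $\langle S,\nabla^2F\rangle=0$. If $\partial_tg=-2\mathrm{Ric}+E$, $\dot\sigma=-1$ and $m$ is held fixed, Perelman's first variation formula at the minimizer reads
$$\frac d{dt}\mathcal W=2\sigma\|S\|^2-\sigma\langle E,S\rangle.\tag{3}$$

**Theorem 2 (Transversality).** *For every minimizer,*
$$\|\mathrm{Ric}\|+\|\nabla^2F\|+\big\||\nabla F|^2\big\|+\sigma^{-1}\|F\|\le C_n\big(\|S\|+\sigma^{-1}\big).$$

*Proof.* Scale so that $\sigma=1$. Put $s=\operatorname{tr}S$, $w=|\nabla F|^2$ and $\ell=-\Delta_FF=w-\Delta F$. The Euler–Lagrange equation $2\Delta F-w+R+F=n$ becomes
$$\ell=s+F-n/2.\tag{4}$$
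Pair this with $\ell$, and separately integrate the weighted Bochner formula for $F$. The results are
$$\|\ell\|^2=\langle\ell,s\rangle+\int w\,dm,\qquad \|\nabla^2F\|^2=\|\ell\|^2-\int\Big(\frac w2+S(\nabla F,\nabla F)\Big)dm.\tag{5}$$
Let $x=\|S\|$ and $y=\|w\|$. Then $\|\ell\|^2\le nx^2+2y$ and $\|\nabla^2F\|^2\le nx^2+2y+xy$. Since $w=\Delta F+\ell$,
$$y^2\le(n+1)\big(\|\nabla^2F\|^2+\|\ell\|^2\big)\le(n+1)(2nx^2+4y+xy).$$
Hence $y\le C(1+x)$, and the same bound follows for $\|\ell\|$ and $\|\nabla^2F\|$. Equation (4) bounds $\|F\|$, and the definition of $S$ bounds $\|\mathrm{Ric}\|$. ∎

### B. The Entropy Gap

**Theorem 3 (Gap).** *There are universal $\gamma,A_0>0$ with the following property. Let $M^3$ be connected, and suppose that $\mu(g,\sigma)=\nu(g,\sigma)<-A_0-\log k(M)$. Then every minimizer satisfies $\sigma\|S\|>\gamma$.*

*Proof.* Suppose not. After scaling there are $(M_i,g_i,F_i)$ with $\sigma=1$ and
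$$\|S_i\|\to0,\qquad k(M_i)\,v_i\to0,\qquad\text{where } v_i=e^{\mu(g_i,1)}.$$
We often omit $i$. All constants are independent of $i$.

**Step 1: a conformal change removes the weight.** Put $\tilde g=e^{2F}g$. We have $dm=(4\pi)^{-3/2}v^{-1}e^{-F}dV$. Every covariant two-tensor $P$ satisfies $|P|_{\tilde g}^2\,d\tilde V=|P|_g^2\,e^{-F}dV$, and
$$\widetilde{\mathrm{Ric}}=\mathrm{Ric}-\nabla^2F+dF\otimes dF-(\Delta F+|\nabla F|^2)g.$$
Since $|\mathrm{Rm}|\le C|\mathrm{Ric}|$ in dimension three, Theorem 2 gives
$$\int\big(|\widetilde{\mathrm{Rm}}|^2+|\tilde\nabla^2F|^2+|\tilde\nabla F|^4\big)\,d\tilde V\le Cv.\tag{6}$$

We claim also that
$$\operatorname{vol}_{\tilde g}B_{\tilde g}(x,r)\ge c_0vr^3\qquad(x\in M,\ r\le1).\tag{7}$$
Take $L^p$ norms with respect to $dV/v$, and let $\mathcal E(\psi)=v^{-1}\int(8|\nabla\psi|^2+(R_++1)\psi^2)\,dV$. For $\|\psi\|_2=1$ and $\sigma'\le1$, the inequality $\mu(g,\sigma')\ge\log v$ implies
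$$v^{-1}\int\psi^2\log\psi^2\,dV\le\sigma'\mathcal E(\psi)-\tfrac32\log\sigma'.$$
By Jensen's inequality the left side is at least $-2\log\|\psi\|_1$. Choosing $\sigma'=1/\mathcal E(\psi)$ gives the Nash inequality $\|\psi\|_2^{10/3}\le C\mathcal E(\psi)\|\psi\|_1^{4/3}$. For a Dirichlet form this implies $\|\psi\|_6^2\le C\mathcal E(\psi)$ [21].

Substitute $\psi=e^{F/2}u$. Conformal invariance of the Yamabe energy gives
$$\Big(v^{-1}\!\int u^6d\tilde V\Big)^{1/3}\le Cv^{-1}\!\int\big(8|\tilde\nabla u|^2+Uu^2\big)d\tilde V,\qquad U=\tilde R+(R_-+1)e^{-2F}.$$
Here $\int U^2d\tilde V\le Cv$, by (6) and Theorem 2.

Since $v\le1$, inequality (7) is strict for very small $r$. At a first radius $r\le1$ of equality, the test function $u=(r-d_{\tilde g}(x,\cdot))_+$ gives
$$c_0^{1/3}r^3/8\le C\big(c_0r^3+c_0^{1/2}r^{7/2}\big).$$
This is false for small $c_0$, which proves (7).

**Step 2: smoothing.** Let $\tilde g(t)$ be the Ricci flow starting at $\tilde g$. As long as $t\le1$ and $|\mathrm{Rm}|\le t^{-7/8}$, the metrics are uniformly equivalent. Also $\int|\mathrm{Rm}|^2\le Cv$, because $\frac d{dt}\int|\mathrm{Rm}|^2\le Ct^{-7/8}\int|\mathrm{Rm}|^2$.

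Suppose $\max|\mathrm{Rm}|=t^{-7/8}$ holds for the first time at $t$. Shi's estimate gives $|\mathrm{Rm}|\ge\frac12t^{-7/8}$ on a ball of radius $c\sqrt t$. Then (7) yields $t^{-7/4}t^{3/2}\le C$. So the flow exists, with all these bounds, up to a uniform time $t_0$. Put $\hat g=\tilde g(t_0)$.

**Step 3: a limit in charts.** Fix a small $r$ and let $\hat B=B_{\hat g}(x,r)$. Let $n_r(y)$ count the preimages of $y$ of length less than $r$ under the $\hat g$-exponential map at $x$. Path lifting gives $n_r(y)\le n_{3r}(y')$ for $y,y'\in\hat B$. Integrating in $y'$, or in $y$, we obtain on $\hat B$
$$n_r\le Cr^3/\operatorname{vol}\hat B,\qquad n_{3r}\ge cr^3/\operatorname{vol}\hat B.\tag{8}$$
By (7), $n_r\le C/v$. The integrals in (6), pulled back to the tangent ball, are therefore bounded by $C$. In particular $F$ is uniformly Hölder continuous.

Since $\int e^{-4F}d\tilde V=(4\pi)^{3/2}v$, it follows that $\operatorname{vol}\hat B\le Ce^{4F(x)}v$. By (7), $F\ge-C$ and each set $\{F\le b\}$ is covered by a bounded number of such balls. Theorem 2 gives $\min F\le C$.

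Base $(M_i,\hat g_i)$ at a minimum point of $F_i$. A subsequence converges in the Gromov–Hausdorff sense to a connected space $X$, and $F_i$ converges to a proper function $F$ on $X$.

Consider a ball that is uniformly equivalent to a Euclidean ball and has bounded $\int|\mathrm{Rm}|^2$. It has harmonic coordinates of definite size at its center, in which the metric is bounded in $W^{2,2}$; see [15] and [16, Theorem 2.1]. Apply this at the points of a fine net. We obtain orientation-preserving local diffeomorphisms $q_i^a:B\to M_i$ from a fixed Euclidean ball, whose images have bounded overlap.

For each $a$, the pullbacks of $(g_i,F_i)$ subconverge weakly in $W^{2,2}$ and strongly in $W^{1,4}$. By (4), the limit satisfies
$$\mathrm{Ric}+\nabla^2F=g/2,\qquad\Delta_FF=3/2-F,\qquad|\nabla F|^2=F-R.\tag{9}$$
The first two equations form an elliptic system in $g$-harmonic coordinates, so the limit is smooth. It is then smooth in the $\tilde g$-harmonic coordinates too.

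The local transition maps $(q_i^b)^{-1}\circ q_i^a$ are isometries. By the transformation law for Christoffel symbols they are bounded in $W^{3,2}$, hence precompact in $C^1$. Call a family of smooth tensors on the charts *invariant* if all limits of transition maps preserve it. Every tensor built naturally from $(g,F)$ is invariant, and invariant functions descend to $X$.

**Step 4: integration on the limit.** Take $0\le\zeta\in C_c^\infty(B)$ with $\zeta=1$ on $\frac12B$, and put
$$Z_i(y)=v_i\sum_a\ \sum_{q_i^a(z)=y}\zeta(z).$$
If the net is fine enough, (8) shows that $Z_i$, $1/Z_i$ and $|\nabla Z_i|$ are uniformly bounded on bounded sets. So $\theta_i^a=\zeta/(Z_i\circ q_i^a)$ subconverges uniformly to some $\theta^a$. For every three-form $\omega$ on $M_i$,
$$v_i^{-1}\int_{M_i}\omega=\sum_a\int_B\theta_i^a\,(q_i^a)^*\omega.\tag{10}$$
For invariant $\omega$, define $\int_X\omega=\sum_a\int_B\theta^a\omega$. This integral is positive on nonzero nonnegative forms. By Theorem 2 and lower semicontinuity,
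$$\int_X\big(1+F^2+|\mathrm{Rm}|^2+|\nabla F|^4\big)e^{-F}dV<\infty.\tag{11}$$

An invariant tensor $\alpha$ with compact support in $X$ can be transplanted to $M_i$ by
$$\alpha_i=v_iZ_i^{-1}\sum_a(q_i^a)_*(\zeta\alpha),$$
where the push-forward sums over preimages. In each chart, $\alpha_i$ is bounded in $W^{2,2}$, being $v_i$ times a sum of $O(1/v_i)$ bounded terms. It is also a convex combination of pullbacks of $\alpha$ by transition maps. It therefore converges to $\alpha$ uniformly, and hence in $W^{1,4}$. Applying (10) to $d\alpha_i$ gives $\int_Xd\alpha=0$ for two-forms. Thus we may integrate by parts on $X$.

**Step 5: local geometry of the limit.** Normalize the curvature operator $\mathcal R$ so that its eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3$ sum to $R$. On a shrinker,
$$\Delta_F\mathcal R=\mathcal R-\mathcal R^2-\mathcal R^\#,\qquad\Delta_FR=R-2|\mathrm{Ric}|^2,\qquad\nabla R=2\mathrm{Ric}(\nabla F).$$
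Let $\chi$ be a cutoff equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\Phi$ be smooth and convex, zero on $[0,\infty)$, with $-1\le\Phi'<0$ elsewhere. Then $\Delta_F\Phi(R)\ge R\Phi'(R)\ge0$. Integrate this against $\chi(F-b)e^{-F}$ and move $\Delta_F$ onto the cutoff. By (9) and (11), the result tends to zero as $b\to\infty$. Hence $R\ge0$. By the strong maximum principle, either the limit is flat or $R>0$ everywhere.

If $R>0$, put $\mathcal T=\mathcal R/R$. The equations above give
$$\tfrac12e^F\operatorname{div}\big(R^2e^{-F}\nabla|\mathcal T|^2\big)=R^2|\nabla\mathcal T|^2+P/R,$$
$$P=\lambda_1^2(\lambda_2-\lambda_3)^2+\lambda_2^2(\lambda_1-\lambda_3)^2+\lambda_3^2(\lambda_1-\lambda_2)^2.$$
Integrate against $\chi(F/b)^2e^{-F}$. Using Cauchy–Schwarz and $|\nabla F|^2\le F$, we get
$$\int_X\chi(F/b)^2\big(\tfrac12R^2|\nabla\mathcal T|^2+P/R\big)e^{-F}dV\le\frac Cb\int_X|\mathcal R|^2e^{-F}dV.$$
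So $\nabla\mathcal T=0$ and $P=0$. There are therefore three cases:

- (a) the limit is flat;
- (b) it is locally the product of a line and a positively curved surface;
- (c) it has constant positive curvature.

**Step 6: integrality excludes (a) and (b).** In both cases $\nabla^2F$ has an eigenvalue $\frac12$ everywhere. So $F$ has no maximum and, being proper, is unbounded.

In case (a), let $e=\nabla F/|\nabla F|$ on $\{F>0\}$.

In case (b), let $\pm e$ be the parallel unit field and put $F_0=F-(\partial_eF)^2$. Then $\nabla R=R\nabla F_0$, so $R=ce^{F_0}$ with $c>0$. By (9), $R\le F_0$, so $F_0$ is bounded. Hence $\partial_eF\ne0$ where $F$ is large, and there we choose the sign so that $\partial_eF>0$.

In both cases $e$ is invariant on some set $\{F>b-1\}$ and is normal to surfaces of positive Gauss curvature. The curvature form $\Omega$ of the oriented plane bundle $e^\perp$ thus satisfies $dF\wedge\Omega>0$.

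Cut off $e$, transplant it and normalize it. This gives unit fields $e_i$ on the part of $\{b\le F_i\le b+1\}$ within a large fixed distance of the base point. This part is compact because $F$ is proper. In the charts, the curvature forms $\Omega_i$ of $e_i^\perp$ converge weakly in $L^2$ to $\Omega$, since they are linear in $\mathrm{Rm}_i$ and quadratic in $\nabla e_i$.

Take $0\le\xi\in C_c^\infty(b,b+1)$ with integral one. The regular level surfaces of $F_i$ in this region are homologous. Therefore $\frac1{2\pi}\int\xi(F_i)\,dF_i\wedge\Omega_i$ is the Euler number of $e_i^\perp$ on any one of them, and so is an integer. By (10) it equals $v_i(c+o(1))$ with $c>0$. This contradicts $v_i\to0$.

**Step 7: case (c).** Here $R$ is constant, so $\nabla F=0$ and $F=3/2$. Hence $X$ is compact, the $M_i$ have bounded diameter, $F_i\to3/2$ uniformly, and $\operatorname{vol}M_i$ is comparable to $v_i$.

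By (4) and (5), the norms $\|\ell\|$, $\|\nabla^2F\|$ and $\|w\|$ tend to zero. Consequently
$$\int\big|\widetilde{\mathrm{Ric}}-\tfrac12e^{-3}\tilde g\big|^2d\tilde V=o(v).$$
Along the flow of Step 2, the traceless Ricci tensor $\mathrm{Ric}^\circ$ and the scalar curvature satisfy
$$\frac d{dt}\int|\mathrm{Ric}^\circ|^2\le Ct^{-7/8}\int|\mathrm{Ric}^\circ|^2,\qquad\frac d{dt}\int R\ge-Cv.$$
At a small fixed time we thus have $\int|\mathrm{Ric}^\circ|^2=o(v)$ and $\int R\ge cv$. Shi's estimates and (7) give $\mathrm{Ric}^\circ\to0$ in $C^1$, and the Bianchi identity gives $\nabla R\to0$. So the sectional curvatures subconverge uniformly to a positive constant.

By the theorems of Myers and Klingenberg, the universal cover is compact with volume bounded below. Therefore $k(M_i)v_i\ge|\pi_1(M_i)|\,v_i\ge c$, a contradiction. ∎

## V. Noncollapsing Analysis

### A. Entropy Recovery

**Theorem 4.** *There is a universal $\eta_0>0$ with the following property. Along an $(\eta_0,K)$-Ricci flow, let $\dot\tau=-1$ and $K\tau\le\gamma/2$. Whenever $\nu(g(t),\tau(t))<-A_0-\log k(M)$, its lower left derivative is at least $\gamma^2/\tau$.*

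*Proof.* Let $\sigma\le\tau$ attain $\nu$. Then $x=\sigma\|S\|>\gamma$ by Theorem 3. For small $\eta_0$, Theorem 2 gives
$$\sigma\|E\|\le C\eta_0(1+x)+\gamma/2\le x.$$
So the right side of (3) is at least $x^2/\sigma\ge\gamma^2/\tau$. At slightly earlier times, $\mathcal W$ with the same measure $m$ is an upper bound for $\nu$. ∎

*Proof of Theorem 1(1).* Choose $t_1<t_2<T$ with $K(T-t_1)\le\gamma/4$. Let $t\ge t_2$, let $r_0$ be small, and suppose $\nu(g(t),r_0^2)<-A_0-\log k(M)$. Integrating Theorem 4 backwards gives
$$\nu(g(t_1),T+1)\le-\gamma^2\log\frac{t_2-t_1}{r_0^2}.$$
This is false for small $r_0$, independently of $t$. On $[0,t_2]$, noncollapsing at small scales follows from compactness. ∎

### B. Coupling to a Loss

We let the loss diffuse, $\partial_t\mathcal L=\Delta\mathcal L$, as in [9], and take $\beta\ge0$.

**Corollary 5.** *For $0\le\rho\le1/6$, a solution of (1) with diffusing loss has $R$ bounded below and $\beta|\nabla\mathcal L|^2$ bounded above. Hence Theorem 1(1) applies to it if also $\rho\le\eta_0/6$.*

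*Proof.* Put $u=\beta|\nabla\mathcal L|^2$ and $\Sigma=R-u$. The variation formula for $R$ and the Bochner formula give
$$\partial_tu=\Delta u-2\beta|\nabla^2\mathcal L|^2-u^2-2\rho\Sigma u,$$
$$\partial_t\Sigma=(1-4\rho)\Delta\Sigma+|\mathrm{Ric}|^2+|\mathrm{Ric}-\beta\,d\mathcal L\otimes d\mathcal L|^2+\beta(\Delta\mathcal L)^2+\beta|\nabla^2\mathcal L|^2-2\rho\Sigma^2.$$
The third term on the right of the second equation is at least $\Sigma^2/3$, so $\min\Sigma$ is nondecreasing. The first equation then bounds $u$. ∎

### C. A Weaker Bound in a Wider Range

**Proposition 6.** *On a finite time interval, consider either an $(\eta,K)$-Ricci flow on a closed $n$-manifold with $\eta\le\eta(n)$, or a flow as in Corollary 5 with $0\le\rho\le1/6$. Then there are $c,\alpha>0$ such that $\operatorname{vol}B(x,r)\ge cr^{n+\alpha}$ whenever $r\le1$ and $|\mathrm{Rm}|\le r^{-2}$ on the ball.*

*Proof.* It suffices to bound (3) below by $-C/\sigma$ for $\sigma\le T+1$. Then $\mu(g(t),r^2)\ge-C+\alpha\log r$, and the cutoff test function of [4, §4] gives the claim. In the first case this bound follows from Theorem 2.

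In the second case $E=2\rho Rg+O(1)$. It is enough to prove $\langle R,s\rangle\le5\|S\|^2+C$ when $\sigma=1$ and $R\ge-C$. Write $\lesssim$ and $\approx$ for relations valid up to $O((1+\|S\|)^{3/2})$.

The second variation of $\mathcal W$ gives $\operatorname{Var}_m(F)\le2\int w\,dm$. Also $\int(\frac32-F)\,dm=\int s\,dm\ge-C$. So (4) implies $\langle w,\ell\rangle\lesssim\langle w,s\rangle$.

Put $a=\|s\|$, $b=\|S^\circ\|$, $d=\|(\nabla^2F)^\circ\|$ and $p=\langle S^\circ,(\nabla^2F)^\circ\rangle$. Since $\langle S,\nabla^2F\rangle=0$, we have $3p=-\langle s,\Delta F\rangle\approx\|\ell\|^2-\langle w,s\rangle$. The second identity in (5) gives
$$d^2+\tfrac13\|w-\ell\|^2\le\|\ell\|^2-\tfrac13\langle w,s\rangle+\tfrac13\|w\|^2+\tfrac12b^2.$$
Since $\|\ell\|^2\lesssim a^2$, it follows that $d^2\lesssim a^2-p+\frac12b^2$. Combined with $p\le b^2+d^2/4$, this gives $p\lesssim\frac15a^2+\frac9{10}b^2$. Therefore
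$$\langle R,s\rangle\approx a^2+3p\lesssim\tfrac{24}5\big(\tfrac13a^2+b^2\big)=\tfrac{24}5\|S\|^2.\qquad∎$$

## VI. Surgery Algorithm Design

### A. Tools from the Ricci Flow

Necks, caps and tubes are as in [7], with a small universal precision. A $\delta'$-neck of scale $h$ has precision $\delta'$ and $R=h^{-2}$ at its center. Fix $k=k(M)$. We may assume that $\varepsilon$ is small. The following known facts concern only fixed metrics or exact Ricci flows.

**(F1)** ([5, §§1–2]; [6, §§59–63].) A $2\varepsilon$-canonical point is the center of a neck, lies in the core of a cap, or lies in a closed positively curved component. This neighborhood has diameter at most $CR^{-1/2}$, and $R$ varies on it by at most a factor $C$. At the point, $|\nabla^j\mathrm{Rm}|\le CR^{1+j/2}$ for $j\le2$, and the injectivity radius is at least $c(k)R^{-1/2}$. On necks, $|\nabla R|\le R^{3/2}/100$. In a model with $R(y)=1$, we have $R\le C(d)$ on $B(y,d)$.

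**(F2)** ([7, Appendix].) A connected set of such points lies in a union of these neighborhoods that is a tube, a capped tube or a closed component. In the last case the component is a spherical space form, $S^2\times S^1$ or $\mathbb{RP}^3\#\mathbb{RP}^3$. A capped tube is a ball or a punctured $\mathbb{RP}^3$.

**(F3)** ([6, §72]; [7, Ch. 13].) For each small $\delta$ there is $\delta'\le\delta$ such that half of a $\delta'$-neck of scale $h$ can be closed by a ball, the *surgery cap*, with these properties.

- The cap has diameter at most $Ch$, and $ch^{-2}\le R\le Ch^{-2}$ on it.
- After rescaling, the $h/\delta$-ball about its tip is $\delta$-close in $C^{[1/\delta]}$ to the standard initial metric, which is positively curved at the tip.
- At each point of the cap, either $\lambda_3\ge0$, or $R$ and $\min(\lambda_3,0)$ are at least their values at a corresponding point of the old neck.

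**(F4)** ([6, §§46, 52]; [7, Chs. 2, 4, 10].) A complete nonnegatively curved three-manifold does not contain necks of arbitrarily small scale. Suppose an incomplete one has an end at finite distance, formed by necks centered along a minimizing geodesic, with $R\ge c\,d^{-2}$ at distance $d$ from the end. Then rescalings at points tending to the end converge to an open piece of a nonflat cone. Such a piece is not the final slice of a nonnegatively curved Ricci flow.

A *flow with surgery* solves (2) except at finitely many times. At those times disjoint $\delta'$-necks of scale $h$ are cut, one side of each is closed as in (F3), and the other sides are removed. Some closed components may be removed as well.

### B. Controlled Flows

Fix $\kappa>0$. A flow with surgery is *$\Lambda$-controlled*, with threshold $Q$, if the following hold at all times, on both sides of each surgery.

- **(C1)** Points with $R\ge2Q$ are $2\varepsilon$-canonical.
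- **(C2)** $R\ge-Q/2$ and $\lambda_3\ge-(R+Q)/\Lambda$.
- **(C3)** The metric is $\kappa$-noncollapsed below $\Lambda Q^{-1/2}$.
- **(C4)** $|\rho|\le1/\Lambda$ and $h^{-2}\ge\Lambda Q$. For $t\le\Lambda/Q$ the flow is smooth and $R<Q$.

By [3, §3], in an evolving orthonormal frame,
$$\partial_t\mathcal R=\Delta\mathcal R+\mathcal R^2+\mathcal R^\#+\rho\,(\nabla^2R*g-2R\,\mathcal R),\tag{12}$$
$$\partial_tR=(1-4\rho)\Delta R+2|\mathrm{Ric}|^2-2\rho R^2.$$
Thus a controlled flow satisfies $|\mathrm{Rm}|\le C(R+Q)$ everywhere, and
$$|\nabla R^{-1/2}|+|\partial_tR^{-1}|\le C\quad\text{where }R\ge2Q.\tag{13}$$

**Lemma 7 (Local bounds).** *In a controlled flow, let $t\ge1/Q$, $K\ge2Q$ and $R(y,t)\le K$. Then $|\mathrm{Rm}|\le CK$ on the backward worldlines from $B_t(y,cK^{-1/2})$ for time $c/K$, as long as they exist. Moreover, $|\nabla^j\mathrm{Rm}|(y,t)\le C_jK^{1+j/2}$ for $j\le1/\delta-5$, and for all $j$ if none of these worldlines starts in a surgery cap during this time.*

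*Proof.* The curvature bound follows from (13). If no surgery cap occurs, apply the first part of Lemma 12 in the Appendix. Otherwise, consider the latest time at which one is inserted. Then $h^{-2}\le CK$, so at that time the ball lies in the almost standard region of (F3). Apply the second part of Lemma 12. ∎

**Proposition 8 (Blow-up).** *Take $\Lambda_i$-controlled flows with $\Lambda_i\to\infty$, and points $(x_i,t_i)$ with $R\ge Q_i$. Shift $t_i$ to $0$ and rescale so that $R(x_i,0)=1$. Then the time-zero slices subconverge to a complete manifold $N$ of bounded nonnegative curvature. Moreover:*

1. *If $\delta_i\to0$, the convergence is smooth and $N$ is a model.*
2. *If $N$ has two ends, the convergence is smooth and $N$ is a round cylinder.*

*Proof.* After rescaling, $Q_i\le1$ and the initial times tend to $-\infty$. We may assume that $h_i$ converges in $[0,\infty]$. By Lemma 7 and (C3), regions of bounded curvature subconverge. By (C2) and (C4), the limits have nonnegative curvature, and limits of flows solve the Ricci flow.

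**Step 1: bounded curvature at bounded distance.** We claim that for all $K,d,b$ there is $K'$ with this property: for large $i$, if $t\in[-b,0]$ and $R(y,t)\le K$, then $R\le K'$ on $B_t(y,d)$.

Otherwise, take the limit of the largest balls about such points inside which curvature stays locally bounded. It contains a minimizing geodesic of finite length along which $R\to\infty$. By (13), $R$ is at least $c$ times the inverse square of the distance to its end. The approximating geodesics continue to points of still larger curvature, and a minimizing geodesic cannot pass through the core of a cap far from both of its endpoints. So the points near the end are centers of necks.

By (F4), there are points of curvature $K_j\to\infty$ at which the rescalings converge to a nonflat cone piece. Choose a diagonal sequence $i(j)$ such that $K_jh_{i(j)}^2$ tends to $0$ or to $\infty$. By (13), $R$ is comparable to $K_j$ on small backward parabolic neighborhoods of these points, so they contain no surgery cap. The cone piece is then the final slice of a nonnegatively curved Ricci flow. This contradicts (F4).

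Hence $N$ exists and is complete. Its curvature is bounded, by (F1) and (F4).

**Step 2: backward extension.** Let $a_i(d)$ be the largest time for which all worldlines from $B_0(x_i,d)$ exist backwards. Passing to a subsequence, put $a=\lim_{d\to\infty}\lim_ia_i(d)$.

Suppose the limit flow is defined on $(-b,0]$, with $b$ finite, $0<b\le a$, and curvature bounded on compact time intervals. Hamilton's Harnack inequality gives $R\le C/(t+b)$. His distance estimate then gives $\partial_td_t\ge-C(t+b)^{-1/2}$, so $d_t\le d_0+D$ for some $D$ [22].

Volumes increase backwards in time. Hence $\operatorname{vol}_tB_t(y,D+1)\ge\operatorname{vol}_0B_0(y,1)\ge c$ for every $y$. By Petrunin's theorem [23], $\int_{B(y,r)}R\le Cr$ on complete nonnegatively curved three-manifolds. So each of these balls contains a point of uniformly bounded curvature. Step 1 now bounds $R$ uniformly on $N\times(-b,0]$.

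By Lemma 7, such a bound persists for a definite further time along existing worldlines. The same lemma starts the process at $b=0$. So the limit extends to $(-a,0]$.

If $a=\infty$, the limit is a $\kappa$-solution and the convergence is smooth. A $\kappa$-solution with two ends is the round cylinder. This proves both statements in that case.

**Step 3: the case $a<\infty$.** For large $d$, some $y_i\in B_0(x_i,d)$ comes from a surgery cap inserted at time $s_i=-a_i(d)$. By Step 2, the curvature along its worldline has a bound independent of $d$. So $h_i$ has a positive lower bound independent of $d$. Also $h_i$ is bounded above. Otherwise $Q_i\to0$ and $R(y_i,s_i)\to0$, and (13) would force $R(x_i,0)\to0$.

Let $o_i$ be the tip of that cap. By Lemma 7 and (12), there is $\vartheta>0$ such that during time $\vartheta h_i^2$ the tip keeps sectional curvature at least $ch_i^{-2}$ and stays within $Ch_i$ of $y_i$. No $\delta_i'$-neck contains such a point. Hence any cut made in this period is at distance more than $h_i/(2\delta_i)$ from $o_i$. The ball of this radius therefore survives unchanged, together with $y_i$.

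Choose $d$ with $\lim a_i(d)-a<\frac12\vartheta\lim h_i^2$. Then some limit slice has a point of positive sectional curvature. By the splitting theorem, $N$ does not have two ends.

If $\delta_i\to0$, no later surgery occurs at bounded distance. The limit then extends smoothly to the time $\lim s_i=-a$, where it is a multiple of the standard initial metric. Complete Ricci flows of bounded curvature are unique [24], so the limit is a rescaled standard solution. ∎

**Corollary 9.** *(a) If $\delta$ is small and $\Lambda$ is large, every point with $R\ge Q$ in a $\Lambda$-controlled flow is $\varepsilon$-canonical.*

*(b) Fix such a $\delta$, and let $\Lambda$ be large enough. Suppose a tube joins a neck with $R\le3Q$ to a neck with $R\ge\Lambda h^{-2}/2$. Then each of its points with $R=h^{-2}$ is the center of a $\delta'$-neck.*

*Proof.* Apply Proposition 8 to a sequence of counterexamples. In (b), one end of the tube recedes to infinity by (13) and (C4), and the other by Step 1. So the limit has two ends. ∎

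### C. Pinching

We truncate the Hamilton–Ivey family of inequalities at a finite slope. Put
$$q=\tfrac12e^{-2\Lambda}Q,\qquad G=\min_{0\le z\le\Lambda}\big(R+z\lambda_3+qe^{2z}\big).$$
The inequality $G\ge0$ implies (C2). By (F3), surgery preserves $G>0$.

**Lemma 10.** *There is $\rho_0(\Lambda,\kappa)>0$ with the following property. If $|\rho|\le\rho_0$ and a $\Lambda$-controlled flow has $G>0$ for $t\le\Lambda/Q$, then $G>0$ throughout.*

*Proof.* Consider a first zero of $G$, with minimizing parameter $z$. The maximum principle and (F3) preserve $R>-q$, so $z>0$. Minimality in $z$ gives $Y:=-\lambda_3\ge2qe^{2z}$. Hence $z=R/Y+b$ with $0<b\le\frac12$. It follows that $R\ge-Y/2$ and $R+Q\le C(\Lambda)Y$.

Let dots denote the contribution of $\mathcal R^2+\mathcal R^\#$, so that $\dot\lambda_3=\lambda_3^2+\lambda_1\lambda_2$. Expanding gives $Y(\dot R+z\dot\lambda_3)=(1-b)P_0+bP_1$, where
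$$P_0=\lambda_1^2(\lambda_2-\lambda_3)+\lambda_2^2(\lambda_1-\lambda_3),$$
$$P_1=P_0+Y^3+Y\lambda_1\lambda_2=Y^3-\lambda_2^3+(\lambda_2-\lambda_3)(\lambda_1^2+\lambda_1\lambda_2+\lambda_2^2).$$
The first expression for $P_1$ shows $P_1\ge0$ when $\lambda_2\ge0$, and the second shows it when $\lambda_2<0$. Since $\lambda_1\ge Y/4$, the two cases $\lambda_2\ge-Y/2$ and $\lambda_2<-Y/2$ both give $P_0\ge Y^3/32$. Thus $\dot R+z\dot\lambda_3\ge Y^2/64$.

By Lemma 7, the last term of (12) contributes at most $C(\Lambda)|\rho|(R+Q)^2$ in absolute value. For small $\rho_0$ this is less than $Y^2/64$. Extend a lowest eigenvector by parallel transport. The diffusion term is nonnegative at the spatial minimum, so the time derivative is positive. This is impossible at a first zero. ∎

### D. The Surgery Protocol

**Algorithm.** Put $\Theta=\Lambda^2h^{-2}$.

1. Run (2) until $\max R=\Theta$.
2. Apply (F2) to each component of $\{R\ge2Q\}$ that meets $\{R\ge\Theta/2\}$. If the result is a closed component, discard it.
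3. Otherwise the result is a tube or capped tube, with $R\le3Q$ at each open end. Move inward from each such end to the first neck that meets $\{R\ge\Lambda h^{-2}\}$. Choose a point with $R=h^{-2}$ on the way.
4. Cut at the chosen points, remove the inner part, and close the outer parts by (F3). Return to step 1.

For a controlled flow with $\Lambda$ large, the neck sought in step 3 exists, because $R$ varies by a bounded factor on caps. The chosen points are centers of $\delta'$-necks, by Corollary 9(b). These necks are disjoint, since regions of much higher or much lower curvature separate them.

After the surgery, $R\le\Theta/2$. Every removed point has $R\ge cQ$. By (F2), the topology changes as described in Theorem 1(3). In particular $k$ does not increase.

**Lemma 11 (Entropy across surgery).** *Perform this surgery on a controlled flow with $G>0$ and $\delta$ small. Then the new metric $g^+$ satisfies (C1). There is $A_1=A_1(k)$, independent of $\kappa$, such that for $h$ small in terms of $Q,\kappa,T$,*
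$$\nu(g^+,\tau)\ge\min\{\nu(g^-,\tau)-h^3,\ -A_1\}\qquad(\tau\le T+1).$$

*Proof.* Suppose the model ball about a retained canonical point meets a cut. By the last statement of (F1), the point lies within $C(\varepsilon)h$ of a surgery cap. For small $\delta$, such points and the points of the cap are $\varepsilon$-close to the standard initial metric. This proves (C1).

Choose $B=B(Q,\kappa)$ large. Then $g^+$ has bounded geometry at the scale $c(k)(R+B)^{-1/2}$, and $R+B$ varies by at most a factor two at that scale. Where $R\ge2Q$ this is (F1). Elsewhere it follows from Lemma 7 and (C3) for $g^-$. Summing local Sobolev inequalities gives
$$\|\phi\|_{L^6}^2\le C(k)\int\big(4|\nabla\phi|^2+(R+B)\phi^2\big)dV.$$
For $\int\phi^2=1$, Jensen's inequality gives $\int\phi^2\log\phi^2\le\frac32\log\|\phi\|_{L^6}^2$. Also $\frac32\log u\le\frac\sigma2u-\frac32\log\sigma+C$ for all $u>0$. Therefore
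$$\mathcal W_\sigma(\phi)\ge\int\Big(\frac\sigma2(R-B)-A_1+1\Big)\phi^2dV\tag{14}$$
for some $A_1(k)$. This also holds when $\int\phi^2\le1$, because $\mathcal W_\sigma(c\phi)\ge c^2\mathcal W_\sigma(\phi)$ for $0<c\le1$. If $\sigma\le\sqrt h$, then (14) gives $\mu(g^+,\sigma)\ge-A_1$.

Now let $\sqrt h\le\sigma\le\tau$. On the components of $\{R>1/h\}$ that contain new surgery caps, put
$$\theta=\min\{\pi/2,\ C_1(h^6R^3-h^3)\},$$
and put $\theta=0$ elsewhere. Choose $C_1$ so that $\theta=\pi/2$ near the caps. The rest of these components consists of necks, where $|\nabla\theta|\le\frac3{100}\sqrt R\,(\theta+C_1h^3)$. Since $R\le Ch^{-2}$ wherever $0<\theta<\pi/2$, we obtain
$$4|\nabla\theta|^2\le\tfrac16R\sin^2\theta+Ch^4.$$

For $\int\phi^2=1$, set $\phi_1=\phi\cos\theta$ and $\phi_2=\phi\sin\theta$. Then
$$\mathcal W_\sigma(\phi)=\mathcal W_\sigma(\phi_1)+\mathcal W_\sigma(\phi_2)-\int\big(4\sigma|\nabla\theta|^2+H(\sin^2\theta)\big)\phi^2dV,$$
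where $H(p)=-p\log p-(1-p)\log(1-p)$.

The function $\phi_1$ is supported in the unchanged region, so $\mathcal W_\sigma(\phi_1)\ge\nu(g^-,\tau)$. On the support of $\phi_2$ we have $\sigma R\ge h^{-1/2}$, so (14) gives $\mathcal W_\sigma(\phi_2)\ge\frac\sigma3\int R\phi_2^2$. On that support we also have
$$H(p)\le p\log(e/p)\le\tfrac16\sigma Rp+e^{-1/(6\sqrt h)}.$$
Adding these estimates gives $\mathcal W_\sigma(\phi)\ge\nu(g^-,\tau)-C(T+1)h^4$, which suffices for small $h$. ∎

### E. Completion of the Construction

*Proof of Theorem 1(2).* Put $A=\max\{A_0+\log k,A_1\}+1$, and let $\kappa=ce^{-A}$ be the corresponding noncollapsing constant. Choose $\delta$, and then $\Lambda\ge1/\varepsilon$, by Corollary 9 and Lemma 11. Choose $\rho_0\le\min\{1/\Lambda,\eta_0/6\}$ by Lemma 10. These constants depend only on $\varepsilon$ and $k$.

Given $\rho$ and $g_0$, let the smooth solution exist on $[0,t_*]$. Choose $r_*\le1$ so that these slices are $\kappa$-noncollapsed below $r_*$ and
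$$\nu(g_0,T+1)>-\gamma^2\log(t_*/r_*^2).\tag{15}$$
Take $Q$ so large that $\Lambda/Q\le t_*$ and $\Lambda Q^{-1/2}\le r_*$, and that $R<Q$ and $G>0$ on $[0,t_*]$. Finally take $h$ small and run the algorithm.

Suppose the flow has been controlled up to each surgery made so far. By (13), $\max R$ needs time $c/\Theta$ to rise from $\Theta/2$ to $\Theta$. So there are at most $CT\Lambda^2h^{-2}$ surgery times, and their losses $h^3$ sum to less than one.

We claim that (C3) holds at the current time $t\ge t_*$. Otherwise $\nu(g(t),r_*^2)<-A$. Follow $\nu(g(t'),t+r_*^2-t')$ backwards in $t'$. By Theorem 4 and Lemma 11, it stays below $-A+1$, and at $t'=0$ it is below $-\gamma^2\log(t/r_*^2)$. This contradicts (15).

The remaining conditions follow by continuity. If the flow is controlled up to time $t$, then Corollary 9(a) and Lemma 10 show that points with $R\ge Q$ are $\varepsilon$-canonical and that $G>0$. These stronger statements imply (C1) and (C2) slightly after $t$. They also imply them at any limit of such times, where the flow is smooth because $|\mathrm{Rm}|\le C\Theta$. Surgery preserves (C1) and $G>0$. Hence the flow is controlled, and the algorithm runs, on all of $[0,T]$. ∎

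*Proof of Theorem 1(3).* Let $T$ be the first singular time. The threshold $Q$ does not depend on $h$. For each $t<T$, the constructed flow agrees with the smooth one on $[0,t]$ once $h$ is small. This proves the first statement.

Since $\rho_0$ is independent of the initial metric and $k$ does not increase, part 2 can be applied successively on $[0,1],[1,2],\dots$. The topological statement was noted after the algorithm. ∎

## VII. Validation on Exact Solutions

Two examples test the hypotheses of Theorem 1(1).

1. **The dependence on $k(M)$ is sharp.** A round lens space $S^3/\mathbb Z_k$ shrinks homothetically under (2) for small $\rho$. Its volume ratio at the curvature scale is at most $C/k$, and that scale tends to zero.
2. **Some restriction on $\eta$ is necessary.** On $S^2\times S^1$, the family $g=2(T-t)g_{S^2}+(T-t)^\alpha d\varphi^2$ is a $(\sqrt2\,\alpha,0)$-Ricci flow. It collapses when $\alpha>1$.

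## VIII. Conclusion and Future Work

In dimension three, noncollapsing holds for every flow whose velocity is close to $-2\mathrm{Ric}$ in a scale-invariant sense. For the Ricci–Bourguignon flow with small parameter, this leads to canonical neighborhoods and surgery from arbitrary initial data.

Three questions remain open here.

1. Does Theorem 1 hold in the whole parabolic range $\rho<1/4$? For $\rho=1/6$ we have only Proposition 6.
2. Can the loss function be carried through the surgeries?
3. Does Theorem 3 have an analogue in higher dimensions? Our proof uses both the subcriticality of $\int|\mathrm{Rm}|^2$ and the local classification of three-dimensional shrinkers.

## Appendix: Local Derivative Estimates

**Lemma 12.** *Let $|\rho|$ be below an absolute constant. Let $g(t)$, $0\le t\le t_1\le1$, solve (2) on a relatively compact ball $U=B_{t_1}(y,1)$, with $|\mathrm{Rm}|\le1$ and $\operatorname{vol}U\ge\kappa$. Then $|\nabla^j\mathrm{Rm}|(y,t_1)\le C(j,\kappa,t_1)$. If also $|\nabla^l\mathrm{Rm}|\le K$ at $t=0$ for $l\le j+2$, the bound can be taken as $C(j,\kappa,K)$.*

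*Proof.* Take a time-independent cutoff $\phi$ in $U$, equal to one on $B_{t_1}(y,\frac12)$, with $|\nabla\phi|\le C$. Put
$$I_j=\int\phi^{2j+2}|\nabla^j\mathrm{Rm}|^2,\qquad J_j=\int\phi^{2j+2}|\nabla^{j+1}\mathrm{Rm}|^2.$$
Differentiate (12) $j$ times and integrate by parts once. The top-order part of the $\rho$-term contributes at most $C|\rho|J_j$, with $C$ independent of $j$, and is absorbed. We obtain
$$I_j'\le-J_j+C_j\int\phi^{2j}|\nabla^j\mathrm{Rm}|^2+C_j\sum_{l\le j}\int\phi^{2j+2}|\nabla^l\mathrm{Rm}||\nabla^{j-l}\mathrm{Rm}||\nabla^j\mathrm{Rm}|.$$
Since $|\mathrm{Rm}|\le1$, the localized interpolation inequalities of [25, §5] bound the last two terms by $\frac12J_j+C_j\operatorname{vol}U$. Hence $I_j'\le-\frac12I_{j+1}+C_j$.

This bounds $I_j$ in terms of its initial value. It also bounds $\sum_{l\le j}c_lt^lI_l$ for suitable $c_l>0$, with no assumption on initial derivatives. Kato's inequality and the local Sobolev embeddings $W^{1,2}\subset L^6$ and $W^{1,6}\subset L^\infty$ turn bounds on $I_j,I_{j+1},I_{j+2}$ into the pointwise bound. ∎
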